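# How Many Oscillations Survive Recursive Interpolation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recursive Interpolation Method (RIM) augments a time series by exponential smoothing, with a fresh random weight at every time step. With a fixed weight, a long series can be smoothed any number of times and keep almost all of its turning points. We show that random weights impose a universal limit. After $t$ passes with Beta weights of mean $e$, the largest possible density of turning points is asymptotic to
$$\frac{1-e}{\pi\sqrt{2e}}\sqrt{\frac{\log t}{t}}.$$
The maximum is over all long series that have polynomial dynamic range and no long flat stretch. No statistical model of the data is assumed. Sinusoids attain the bound asymptotically, and zero crossings obey the same law.

## 1 Introduction

Data augmentation modifies a sample and keeps its label, so it matters which features can survive the modification. In time series, one of the most informative features is the rate of oscillation. It distinguishes one engine sound from another, and a volatile price from a trending one.

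Aboussalah et al. [1] introduced RIM, which replaces each observation by a random convex combination of itself and the previous output. They apply it once and bound the distance that it moves a sample. Augmentations are often composed, and we ask what composition does to oscillations: *how many peaks and troughs can a series keep after $t$ passes of RIM?*

On average, RIM is ordinary exponential smoothing. That filter maps a sinusoid to a sinusoid of the same frequency, which suggests that nearly every peak could survive. This is false for RIM, because the random weights turn part of any oscillation into low-frequency noise. A swing of width $w$ is damped by a factor of about $\exp(-\pi^2\sigma^2t/2w^2)$, where $\sigma^2=e/(1-e)^2$, while the noise has relative size $t^{-1/4}$. We prove that equating these two quantities gives the exact worst case. For uniform weights, the answer is $\frac1{2\pi}\sqrt{(\log t)/t}$ turning points per observation.

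**Contributions.**

- We determine the largest density of turning points, and of zero crossings, after many passes of RIM, including the constant (Theorem 3.3). The proof rests on two estimates:
  - A swing that stays narrow loses amplitude at the optimal rate, although its location depends on the weights (Theorem 3.1).
  - No admissible input can use cancellation to stay below the noise that RIM generates from it (Theorem 3.2).
- We extend the upper bound to random data with arbitrary dependence (Corollary 3.4). We also show that it fails if the weights are fixed or the dynamic range is unrestricted.

**Outline of the paper.** Section 2 reviews earlier work, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Work

**Theory of Augmentation.** Chen et al. [7] analyze augmentations that preserve the data distribution, and Dao et al. [8] model composed augmentations as a Markov chain. Neither these papers nor [1] count oscillations. From [1] we use only the definition of RIM.

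**Oscillation under Smoothing.** The effect of repeated deterministic filtering on oscillation is classical [17, 14]. So is the fact that totally positive kernels and one-dimensional parabolic equations cannot create sign changes [13, 2]. This monotonicity gives no rate. Quantitative nodal estimates, including those in homogenization, depend on a doubling index or a similar measure of the solution's frequency [12, 15]. Here randomness removes that dependence. Counting nodal domains through their principal eigenvalues is an idea of Pleijel [16].

**Random Averaging.** After a change of lattice coordinates, repeated RIM is a random average process [10]. For Beta weights, its dual is the Beta random walk in random environment [5, 4]. The closest results are those of Ferrari and Fontes [10] and Balázs et al. [3], who find fluctuations of order $t^{1/4}$ for linear profiles and for independent increments with slowly varying means and variances. The Gamma invariant laws are known [3, Example 2.1], and moderate deviations of such walks are studied in [9]. Lemmas A.2–A.4 are versions of these facts, proved in the form that we need. We know of no earlier rate for the loss of sign changes in this process that holds uniformly over inputs.

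**Anti-concentration.** Theorem 3.2 uses integration by parts in the style of Malliavin calculus, through the Stein identity for the Beta law [11]. It is close in spirit to Chatterjee's perturbation method [6].

## 3 Theoretical Framework for Repeated Recursive Interpolation

### 3.1 Repeated RIM

Fix $a,b>0$, and let the weights $\lambda_{i,s}$ be independent with law $\mathcal D=\mathrm{Beta}(a,b)$. This family contains all four distributions tested in [1]. Given $x^0=x=(x_0,\dots,x_d)$, pass $s$ produces
$$x^s_0=x_0,\qquad x^s_i=(1-\lambda_{i,s})\,x^{s-1}_i+\lambda_{i,s}\,x^s_{i-1}.\tag{1}$$

Write $\Delta^s_i=x^s_i-x^s_{i-1}$. The number of *turning points* $T(x)$ is the number of sign changes of the increments of $x$. The number of *zero crossings* $Z(x)$ is the number of sign changes of $x$ itself. Zero entries are ignored in both counts, and $Z\le T+1$.

**Assumption 1** (Polynomial range). For a fixed $\kappa\ge1$, every increment of $x$ has modulus at most $t^\kappa$. Among any $\lceil\kappa\log t\rceil$ consecutive increments, at least one has modulus at least $t^{-\kappa}$.

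The series is deterministic and otherwise arbitrary. It may depend on $t$.

**Notations.** Put
$$e=\frac a{a+b},\qquad v=\frac e{1-e},\qquad \sigma^2=\frac e{(1-e)^2},\qquad w=\pi\sigma\sqrt{\frac{2t}{\log t}}.$$
We also use $C_0=v+2$ and the scales
$$L=\log t,\qquad \ell=\lfloor\sqrt t/L\rfloor,\qquad \rho=\sqrt t/L^2,\qquad \tau=\lfloor t/L^6\rfloor.$$
A *checkpoint* is a multiple of $\tau$ in $[0,t]$. We write $g_n$ for the normal density with mean $vn$ and variance $\sigma^2n$.

Throughout, $t$ is large. Constants may depend on $a,b,\kappa$ and other fixed parameters, but never on $x$ or $d$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(t^{-N})$ for every $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 3.2 Bound Connecting the Width and the Amplitude of a Swing

**Theorem 3.1** (Decay of narrow swings). *Let $d\le t^2$ and let Assumption 1 hold. There are a random $m\ge T(x^t)$ and, for each $0\le s\le t$, disjoint nonempty random intervals $I^s_1,\dots,I^s_m\subset\{1,\dots,d\}$ with the following property. W.o.p., for all $k$ and all checkpoints $s_0<s$,*
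$$\sum_{i\in I^s_k}|\Delta^s_i|\le L^4\exp\Big(-\frac{\pi^2\sigma^2\tau}{2}\sum_r\frac1{(|I^r_k|+3\rho)^2}\Big)\sum_{j=1}^d|\Delta^{s_0}_j|\int_{\operatorname{dist}(z,I^s_k)\le\rho}g_{s-s_0}(z-j)\,dz+\mathrm{negl},\tag{2}$$
*where $r$ runs over the checkpoints strictly between $s_0$ and $s$.*

The intervals trace the monotone runs of $x^t$ back through the earlier passes. The exponential factor is the price that a run pays for having been narrow.

### 3.3 Noise Floor

We measure the variation at pass $r$ that can reach site $y$ at pass $s$ by
$$V_r(y,s)=\sum_{j=1}^d|\Delta^r_j|\,g_{s-r}(y-j).$$

**Theorem 3.2** (Anti-concentration). *Let $d\le t^2$ and let Assumption 1 hold. There is a constant $A=A(a,b,\kappa)$ with the following properties.*

1. *If $1\le s\le t$ and $C_0t\le y\le d$, then $\mathbb P(|\Delta^s_y|\le t^{-A})\le1/t$.*
2. *Fix $\varepsilon>0$. Uniformly in $\varepsilon t\le s_0\le t/3$, $\;t/2\le s\le t$ and $2C_0t\le y\le d-\ell$, with probability $1-o(1)$,*
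$$V_{s_0}(y,s)\ge t^{-A-1}\qquad\text{and}\qquad\max_\pm|x^s_y-x^s_{y\pm\ell}|>t^{1/4}L^{-7}\,V_{s_0}(y,s).\tag{3}$$

Without cancellation, the differences in (3) would be of order $\ell V_{s_0}$. Up to logarithms, cancellation can therefore gain a factor of at most $t^{-1/4}$. The comparison is with the local variation of the series itself, which is why $\kappa$ does not appear in the final constant.

### 3.4 The Number of Surviving Oscillations

**Theorem 3.3** (Turning point law). *Let $t\to\infty$ and $d\ge t^{3/2}$.*

1. *Uniformly over the series that satisfy Assumption 1,*
$$\mathbb E\big(T(x^t)-d/w\big)^+=o(d/w).$$
2. *If $h/w$ tends to a constant larger than $1$, then $x_j=\sin(\pi j/h)$ satisfies Assumption 1 and $\mathbb E\,Z(x^t)\ge(1-o(1))\,d/h$.*

*Consequently, with suprema over the series that satisfy Assumption 1,*
$$\sup_x\mathbb E\,T(x^t)\;\sim\;\sup_x\mathbb E\,Z(x^t)\;\sim\;d\,\frac{1-e}{\pi\sqrt{2e}}\sqrt{\frac{\log t}{t}}.\tag{4}$$

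The variance of the weights causes the loss of oscillation, yet (4) depends only on their mean.

**Corollary 3.4** (Random data). *Let $x$ be random and independent of the weights. Suppose that $\mathbb E|\Delta^0_j|^\alpha+\mathbb E|\Delta^0_j|^{-\alpha}\le C$ for all $j$, with $C$ and $\alpha\in(0,1]$ fixed. Then the conclusion of Theorem 3.3(1) holds.*

This covers, for instance, any bounded signal observed in independent Gaussian noise.

## 4 Examples

The examples are analytical, and we report no simulations.

**Example 1: The distributions of [1].** The constant in (4) is $1/(2\pi)$ for $\mathcal U(0,1)$, $\mathrm{Beta}(2,2)$ and $\mathrm{Beta}(\frac12,\frac12)$. It is $5/(2\pi\sqrt7)$ for $\mathrm{Beta}(2,5)$.

**Example 2: Lifetime of a sinusoid.** Let $h\to\infty$ and $t\sim c\,h^2\log h/(\pi\sigma)^2$, so that $w\sim\sqrt c\,h$. If $c<1$, a long sinusoid of half-period $h$ keeps almost all of its turning points. If $c>1$, it keeps a fraction of at most $c^{-1/2}+o(1)$.

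**Example 3: Fixed weights.** Replace every weight by $e$ and take $x_j=(-1)^j$. Then $x^t_j=(-1)^j\big(\frac{1-e}{1+e}\big)^t+O(\exp(-cj))$ for $j\ge C_0t$, by the tail bound (7) below. Hence $T(x^t)\ge d-O(t)$, so randomness is necessary.

**Example 4: Unrestricted range.** Take $x_j=(-M)^j$ and let $M\to\infty$ with $d$ and $t$ fixed. Almost surely, $\Delta^t_j/\Delta^0_j\to\prod_{s\le t}(1-\lambda_{j,s})>0$. Every turning point survives, so some restriction on the range is necessary.

## 5 Conclusion

Repeated RIM limits the density of oscillations in every admissible series, and we have found the exact asymptotic limit. Smoothing with a fixed weight has no such limit. The result concerns many passes and gives no information about a single one. We have not treated weights outside the Beta family or inputs with long flat stretches.

## References

[1] A. M. Aboussalah, M.-J. Kwon, R. G. Patel, C. Chi, C.-G. Lee. Recursive time series data augmentation. arXiv:2207.02891.

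[2] S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390, 1988.

[3] M. Balázs, F. Rassoul-Agha, T. Seppäläinen. The random average process and random walk in a space-time random environment in one dimension. *Comm. Math. Phys.* 266, 2006.

[4] M. Balázs, F. Rassoul-Agha, T. Seppäläinen. Large deviations and wandering exponent for random walk in a dynamic beta environment. *Ann. Probab.* 47, 2019.

[5] G. Barraquand, I. Corwin. Random-walk in Beta-distributed random environment. *Probab. Theory Related Fields* 167, 2017.

[6] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47, 2019.

[7] S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. *JMLR* 21, 2020.

[8] T. Dao, A. Gu, A. Ratner, V. Smith, C. De Sa, C. Ré. A kernel theory of modern data augmentation. *ICML*, 2019.

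[9] S. Das, H. Drillick, S. Parekh. Multiplicative SHE limit of random walks in space-time random environments. *Probab. Theory Related Fields*, 2024.

[10] P. A. Ferrari, L. R. G. Fontes. Fluctuations of a surface submitted to a random average process. *Electron. J. Probab.* 3, 1998.

[11] L. Goldstein, G. Reinert. Stein's method for the Beta distribution and the Pólya–Eggenberger urn. *J. Appl. Probab.* 50, 2013.

[12] Y. Huang, W. Jiang. The nodal sets of solutions to parabolic equations. arXiv:2406.05877.

[13] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[14] B. Kedem. *Time Series Analysis by Higher Order Crossings*. IEEE Press, 1994.

[15] F. Lin, Z. Shen. Nodal sets and doubling conditions in elliptic homogenization. arXiv:1805.09475.

[16] Å. Pleijel. Remarks on Courant's nodal line theorem. *Comm. Pure Appl. Math.* 9, 1956.

[17] E. Slutzky. The summation of random causes as the source of cyclic processes. *Econometrica* 5, 1937.

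# Appendix

## A Proofs

**Notation.** Take weights $\lambda_{i,s}$ for all $i\in\mathbb Z$, and extend $x$ by its end values on both sides. This does not change the output on $\{0,\dots,d\}$. With $W_{i,s}=x^{s-1}_i-x^s_{i-1}$, equation (1) gives
$$\Delta^s_i=(1-\lambda_{i,s})W_{i,s},\qquad W_{i,s}=\Delta^{s-1}_i+\lambda_{i-1,s}W_{i-1,s}.\tag{5}$$

Thus $x^s=K_sx^{s-1}$ and $\Delta^s=\Delta^{s-1}Q_s$, where the stochastic matrices $K_s$ and $Q_s$ have nonzero entries
$$K_s(i,j)=(1-\lambda_{j,s})\prod_{j<u\le i}\lambda_{u,s},\qquad Q_s(j,i)=(1-\lambda_{i,s})\prod_{j\le u<i}\lambda_{u,s}\qquad(j\le i).\tag{6}$$
Put $K_{s,r}=K_s\cdots K_{r+1}$ and $Q_{r,s}=Q_{r+1}\cdots Q_s$. Reflecting $\mathbb Z$ and reversing the order of the passes exchanges $K$ and $Q$. Every statement about one therefore has a *mirror* statement about the other.

We have $\mathbb EQ_{r,s}(j,i)=\mathbb EK_{s,r}(i,j)=p_{s-r}(i-j)$, where $p_n$ is the $n$-fold convolution of the geometric law $p_1(k)=(1-e)e^k$. It has mean $vn$ and variance $\sigma^2n$. Chernoff's bound gives
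$$\sum_{k'\ge k}p_n(k')\le\exp(-ck)\qquad\text{for }n\le t,\ k\ge(v+1)t.\tag{7}$$

If $d\le t^2$ and Assumption 1 holds, then $\sum_i|\Delta^s_i|$ and $|W_{i,s}|$ are always at most $t^{\kappa+2}$.

### A.1 Proof of Theorem 3.1

We start with four lemmas. A *transfer* moves a fraction $\lambda\in(0,1)$ of entry $i$ of a finite row vector to entry $i+1$. A *signed partition* for a vector $f$ is a partition of its index set into consecutive intervals $I_k$, with alternating signs $\omega_k$, such that $\omega_k\sum_{I_k}f>0$ for every $k$. The sign runs of a nonzero vector form a signed partition.

**Lemma A.1** (Tracking sign runs). *Let $f'=fE$, where $E$ is a product of transfers. For every signed partition $(I'_k)$ for $f'$, there is a signed partition $(I_k)$ for $f$, with the same signs, such that*
$$(\omega_kf')^+1_{I'_k}\le\big((\omega_kf)^+1_{I_k}\big)E\quad\text{for all }k.$$

*Proof.* It suffices to treat one transfer, from $i$ to $i+1$. If both sites lie in the same interval, keep the partition. The inequality then follows from subadditivity of the positive part.

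Otherwise $i\in I'_k$ and $i+1\in I'_{k+1}$. If $\omega_kf_i\ge0$, keep the partition again. Undoing the transfer raises both signed sums by $\lambda|f_i|$. The inequality for $k$ is immediate, and the one for $k+1$ holds because $\omega_{k+1}f'_{i+1}\le\omega_{k+1}f_{i+1}$.

If $\omega_kf_i<0$, move site $i$ to interval $k+1$. Both signed sums rise by $(1-\lambda)|f_i|$, so interval $k$ stays nonempty. The inequality for $k$ holds because $(\omega_kf'_i)^+=0$. The one for $k+1$ follows from subadditivity. ∎

**Lemma A.2** (Gamma increments). *Let $(\Delta^0_i)_{i\in\mathbb Z}$ be i.i.d. $\mathrm{Gamma}(b)$ and independent of the weights. Then each $\Delta^s$ has the same law as $\Delta^0$, and each $W_{i,s}$ is $\mathrm{Gamma}(a+b)$.*

*Proof.* If $W\sim\mathrm{Gamma}(a+b)$ is independent of $\lambda\sim\mathcal D$, then $\lambda W$ and $(1-\lambda)W$ are independent, with laws $\mathrm{Gamma}(a)$ and $\mathrm{Gamma}(b)$. Start (5) at site $-N$, with an independent $\mathrm{Gamma}(a)$ variable as the incoming term $\lambda W$. Induction along the sites gives the claim for one pass on $[-N,\infty)$. Let $N\to\infty$, and then induct on the passes. ∎

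**Lemma A.3** (Fluctuations). *If $h:\mathbb Z\to\mathbb R$ is $1$-Lipschitz and $k\ge2$, then*
$$\|K_{n,0}h(y)-\mathbb EK_{n,0}h(y)\|_{L^k}\le C_kn^{1/4}.$$

*Proof.* Run (1) on $\mathbb Z$ from $x^0=h$. Each $W_{i,s}$ is linear in $\Delta^0$, with nonnegative coefficients. Its modulus is thus at most $1/b$ times the conditional expectation, given the weights, of the corresponding variable in Lemma A.2. Hence $\|W_{i,s}\|_{L^k}\le C_k$.

Write (1) as $x^s_i=(1-e)x^{s-1}_i+ex^s_{i-1}-(\lambda_{i,s}-e)W_{i,s}$. Solving this recursion gives
$$x^n_y-\mathbb Ex^n_y=-\frac1{1-e}\sum_{s=1}^n\sum_{i\le y}p_{n-s+1}(y-i)\,(\lambda_{i,s}-e)W_{i,s}.$$
Ordered by pass and then by site, the terms are martingale differences. By the inequalities of Burkholder and Minkowski, the squared $L^k$ norm is at most $C_k\sum_{s\le n}\sum_ip_s(i)^2$. This is at most $C_k\sqrt n$, since $\max_ip_s(i)\le Cs^{-1/2}$. ∎

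A *block* is an interval of $\beta=\lfloor t^{0.48}\rfloor$ integers.

**Lemma A.4** (Gaussian block masses). *W.o.p., the following statements and their mirrors hold for all $1\le j\le t^2$ and all $0\le r<s\le t$ with $n=s-r\ge\tau$.*

1. *The measure $Q_{r,s}(j,\cdot)$ has negligible mass at distance more than $\sqrt tL$ from $j+vn$.*
2. *If a block $B$ lies within $2\sqrt tL$ of $j+vn$ and $\operatorname{dist}(z,B)\le\beta$, then*
$$Q_{r,s}(j,B)=(1+O(t^{-0.01}))\,\beta\,g_n(z-j).$$

*Proof.* There are polynomially many choices of $j,r,s,B$, so we may fix them. The mass in (1) has mean at most $\exp(-cL^2)$, and Markov's inequality proves (1).

For (2), let $\theta=t^{-0.45}$. Call $h:\mathbb Z\to(0,1]$ *slow* if $\log h$ is $\theta$-Lipschitz. Averaging translates of a slow function gives a slow function.

First let $Q$ be the matrix of $n'\le t^{0.88}$ consecutive passes. Fix a deterministic slow $h$ and a site $i$. Put $h_0=h(\lfloor i+vn'\rfloor)$ and $\tilde h=\min(h,3h_0)$. The function $\tilde h$ is $6\theta h_0$-Lipschitz, and it equals $h$ within distance $1/\theta$ of $\lfloor i+vn'\rfloor$.

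Since $\theta^2n'\le t^{-0.02}$, Chernoff's bound shows that $\mathbb EQ(h-\tilde h)(i)/h_0$ is negligible and that $\mathbb EQh(i)\ge h_0/2$. Apply the mirror of Lemma A.3 to $\tilde h$, for every $k$, noting that $\theta n'^{1/4}\le t^{-0.23}$. We obtain
$$Qh(i)=(1+O(t^{-0.225}))\,\mathbb EQh(i)\quad\text{w.o.p.}$$

Now split the passes from $r$ to $s$ into at most $2t^{0.12}$ such groups. Apply this estimate backwards to the successive averages of $h$, which are deterministic and slow, at all sites $|i|\le t^3$. By (7), w.o.p. the mass that leaves this range from $j$ is at most $\exp(-t)$. Positivity of the matrices then gives, w.o.p.,
$$Q_{r,s}h(j)=(1+O(t^{-0.1}))\,\mathbb EQ_{r,s}h(j)+O(\exp(-t)).\tag{8}$$

Let $B'$ be $B$ with $\lceil t^{0.46}\rceil$ sites removed from each end. The slow functions $h^+=\exp(-\theta\operatorname{dist}(\cdot,B))$ and $h^-=\exp(-\theta\operatorname{dist}(\cdot,B'))$ satisfy
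$$h^--\exp(-t^{0.01})\le1_B\le h^+.$$

For $|k-vn|\le3\sqrt tL$, Stirling's formula gives $p_n(k)=(1+O(t^{-0.1}))g_n(k)$. In the same range, $g_n\ge\exp(-L^9)$ and $|(\log g_n)'|\le CL^7/\sqrt t$. It follows that $\mathbb EQ_{r,s}h^\pm(j)=(1+O(t^{-0.01}))\beta g_n(z-j)$, and (8) completes the proof. ∎

On the event of Lemma A.4, tile $\mathbb Z$ by blocks and sum over them. For all $F:\mathbb R\to[0,1]$ simultaneously, this gives
$$Q_{r,s}F(j)\le(1+Ct^{-0.01})\int g_n(z-j)\sup_{|z'-z|\le\beta}F(z')\,dz+\mathrm{negl}.\tag{9}$$

**Proof of Theorem 3.1.** Pool all increments beyond $d$ into one site $d+1$. By (5), a pass is then a product of $d$ transfers. Start from the sign runs of the pooled vector $\Delta^t$ and pull them back with Lemma A.1. Discard the last interval, which always contains $d+1$. This leaves $m\ge T(x^t)$ intervals at each pass. (If the vector is zero, take $m=0$.)

The signed sums are positive, so $\sum_{I^s_k}|\Delta^s|\le2\sum_{I^s_k}(\omega_k\Delta^s)^+$. Put $M=(s-s_0)/\tau\le2L^6$. Iterating Lemma A.1 gives
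$$\sum_{i\in I^s_k}|\Delta^s_i|\le2\sum_{j=1}^d|\Delta^{s_0}_j|\,q_j.$$
Here the weights, and hence the intervals, are frozen. The number $q_j$ is the probability that the Markov chain with matrices $Q$, started from $j$ at pass $s_0$, lies in $I_k^{s_0+u\tau}$ at pass $s_0+u\tau$ for $u=1,\dots,M$.

Let $X$ be Brownian motion from $j$ with drift $v$ and variance $\sigma^2$ per unit time. Apply (9) $M$ times, beginning with the last step. A shift of the Brownian starting point by at most $\beta$ is absorbed by widening all later intervals by $\beta$. Hence
$$q_j\le2\,\mathbb P(X_{u\tau}\in J_u\text{ for }1\le u\le M)+\mathrm{negl},$$
where $J_u$ is the real interval obtained by widening $I_k^{s_0+u\tau}$ by $M\beta\le\rho/2$ on each side.

Condition on $X_{M\tau}$ and subtract the linear interpolation of the endpoints. This gives a centered bridge and translates each $J_u$ to an interval $J'_u$. Let $\varphi_n$ be the centered normal density of variance $\sigma^2n$, and let $H_n$ be convolution with $\varphi_n$ on $L^2(\mathbb R)$. The conditional probability of the first $M-1$ constraints is
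$$\frac{\big\langle\varphi_{\tau/2},\ \prod_{u<M}(H_{\tau/2}1_{J'_u}H_{\tau/2})\,\varphi_{\tau/2}\big\rangle}{\varphi_{M\tau}(0)}\le\sqrt M\prod_{u<M}\|1_{J_u}H_\tau1_{J_u}\|.$$

To bound one factor, center $J$ at $0$, and put $\Lambda=|J|+2\rho$ and $\psi(z)=\cos(\pi z/\Lambda)$. We have $1_J\psi\le\psi+1_{\{|z|>\Lambda/2\}}$. Therefore, on $J$,
$$H_\tau(1_J\psi)\le\exp\Big(-\frac{\pi^2\sigma^2\tau}{2\Lambda^2}\Big)\psi+\exp(-cL^2).$$
On $J$ we have $\psi\ge2\rho/\Lambda\ge t^{-2}$, and the first exponential is at least $1/2$. Schur's test with the function $\psi$ gives
$$\|1_JH_\tau1_J\|\le(1+1/t)\exp\Big(-\frac{\pi^2\sigma^2\tau}{2\Lambda^2}\Big).$$
Multiplying these bounds and integrating over $X_{M\tau}\in J_M$ proves (2). ∎

### A.2 Proof of Theorem 3.2

**Part (1).** Fix $0<\alpha<\min(a,b,1)$. Then $\sup_{c\in\mathbb R}\mathbb E|\lambda-c|^{-\alpha}<\infty$. Considering the cases $|u'|\ge|u|/2$ and $|u'|<|u|/2$ separately, we get
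$$\mathbb E|u+\lambda u'|^{-\alpha}\le C\max(|u|,|u'|)^{-\alpha}.\tag{10}$$

Let $U$ be the set of integers in $[y-(v+1)t,\,y]$. By Assumption 1, each $i\in U$ has an increment of modulus at least $t^{-\kappa}$ within $\kappa L+1$ sites to its left. Starting there, apply (10) repeatedly to (5). This yields
$$\mathbb E|W_{i,1}|^{-\alpha}\le t^{\kappa\alpha}C^{\kappa L+2},$$
which is polynomial in $t$. So for some constant $A_1$, with probability $1-O(t^{-2})$, we have $|W_{i,1}|\ge t^{-A_1}$ for all $i\in U$.

Put $\Psi(j)=Q_{0,s}(j,y)$, and let $G$ be an independent sequence of i.i.d. $\mathrm{Gamma}(b)$ variables. By Lemma A.2, $\sum_jG_j\Psi(j)$ is $\mathrm{Gamma}(b)$, so it exceeds $t^{-2/b}$ with probability $1-O(t^{-2})$. W.o.p., the sites outside $U$ contribute negligibly, by (7), and $G_j\le t$ on $U$. Hence $\max_U\Psi\ge ct^{-2/b-2}$ with probability $1-O(t^{-2})$. Since $\Psi(y+1)=0$, some $i\in U$ then satisfies $|\Psi(i+1)-\Psi(i)|\ge t^{-2/b-4}$.

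The variable $\Delta^s_y$ is affine in $\lambda_{i,1}$. Since $\Psi(i)=\lambda_{i,1}\Psi(i+1)+(1-\lambda_{i,1})Q_{1,s}(i,y)$, its slope is
$$W_{i,1}\big(\Psi(i+1)-Q_{1,s}(i,y)\big)=W_{i,1}\,\frac{\Psi(i+1)-\Psi(i)}{1-\lambda_{i,1}}.$$
Thus, with probability $1-O(t^{-2})$, one of these slopes has modulus at least $t^{-A_2}$, where $A_2=A_1+2/b+4$.

For fixed $i$, condition on all weights except $\lambda_{i,1}$. By (10), the probability that slope $i$ is this large while $|\Delta^s_y|\le t^{-A}$ is at most $Ct^{-\alpha(A-A_2)}$. Sum over $i\in U$ and choose $A$ large.

**Part (2).** Write $V_r=V_r(y,s)$. Part (1), applied at pass $s_0$ and the site nearest to $y-v(s-s_0)$, gives $V_{s_0}\ge t^{-A-1}$ with probability $1-o(1)$.

Below, $r$ ranges over $0\le r<s_0/2$. Apply (9) to $F(z)=g_{s-s_0}(y-z)$, whose supremum over a $\beta$-neighborhood is at most $\frac32F+\mathrm{negl}$. Since $|\Delta^{s_0}|\le|\Delta^r|Q_{r,s_0}$, we obtain, w.o.p.,
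$$V_{s_0}\le2V_r+\mathrm{negl}\quad\text{for all }r.\tag{11}$$

Define
$$Y^\pm=x^s_y-x^s_{y\mp\ell},\qquad D^\pm_r(i)=K_{s,r}(y,i)-K_{s,r}(y\mp\ell,i),\qquad\gamma_r(i)=g_{s-r}(y-i).$$
The function $\gamma_r$ is centered at $c_r=y-v(s-r)$. Split the integers within $\sqrt tL$ of $c_r$ into $U^+_r$, where $i\ge c_r$, and $U^-_r$, where $i<c_r$.

Both $x^r_i$ and $\lambda_{i,r+1}$ enter pass $r+1$ only through the equation for $x^{r+1}_i$. Their partial derivatives in that equation are $1-\lambda_{i,r+1}$ and $-W_{i,r+1}$. Therefore
$$(1-\lambda_{i,r+1})\frac{\partial Y^\pm}{\partial\lambda_{i,r+1}}=-W_{i,r+1}D^\pm_r(i).\tag{12}$$

*Step 1: a pointwise lower bound on $D^\pm_r$.* Let $G^s$ be an independent row vector of i.i.d. $\mathrm{Gamma}(b)$ variables, and put $G^r=G^sK_{s,r}$. By the mirror of Lemma A.2, the entries of $G^r$ are i.i.d. $\mathrm{Gamma}(b)$. We claim that, w.o.p.,
$$D^\pm_r(i)\ge L^{-3}\gamma_r(i)\,G^r_i\qquad\text{for all }r\text{ and all }i\in U^\pm_r.\tag{13}$$

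For every $c>0$,
$$D^\pm_r-cG^r=(1_{\{y\}}-1_{\{y\mp\ell\}}-cG^s)K_{s,r},$$
and the vector in parentheses has at most one positive entry. By the mirror of Lemma A.1, $D^\pm_r-cG^r$ has no negative entry between two positive entries. To apply that lemma to a finite vector, discard the input to the left of three such entries, which does not affect them. Then truncate $G^s$ so far to the right that their signs are unchanged.

For $i\in U^\pm_r$, we have $\gamma_r(i\pm\ell)\le\exp(-\ell^2/2\sigma^2t)\,\gamma_r(i)$. Let $B$ be either of the two blocks adjacent to $i$. Lemma A.4 gives $\sum_BD^\pm_r\ge c'L^{-2}\beta\gamma_r(i)$ for a constant $c'>0$. Also $\sum_BG^r\le2b\beta$ w.o.p. With $c=L^{-3}\gamma_r(i)$, the vector $D^\pm_r-cG^r$ therefore has a positive entry on each side of $i$. This proves (13).

*Step 2: integration by parts.* Put
$$S^\pm=\sum_r\sum_{i\in U^\pm_r}\operatorname{sign}(W_{i,r+1})(\lambda_{i,r+1}-e),\qquad\Gamma^\pm=\sum_r\sum_{i\in U^\pm_r}\lambda_{i,r+1}|W_{i,r+1}|D^\pm_r(i).$$
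The terms of $S^\pm$ are bounded martingale differences, so $\mathbb E(S^\pm)^2\le Ct^{3/2}L$.

For $\phi\in C^1[0,1]$, integration by parts against the Beta density gives
$$(a+b)\,\mathbb E[(\lambda-e)\phi(\lambda)]=\mathbb E[\lambda(1-\lambda)\phi'(\lambda)].$$
Let $\eta=t^{-A-2}$ and $\Phi(u)=\operatorname{sign}(u)\log(1+|u|/\eta)$, so that $|\Phi(Y^\pm)|\le CL$. The variable $W_{i,r+1}$ does not depend on $\lambda_{i,r+1}$. We may thus apply the identity to each term of $S^\pm\Phi(Y^\pm)$ and use (12):
$$\mathbb E\frac{\Gamma^\pm}{\eta+|Y^\pm|}=-(a+b)\,\mathbb E[S^\pm\Phi(Y^\pm)]\le Ct^{3/4}L^{3/2}.$$

The ratio on the left is always polynomially bounded, and it is nonnegative w.o.p. by (13). By Markov's inequality, with probability $1-o(1)$,
$$\Gamma^\pm\le t^{3/4}L^2(\eta+|Y^\pm|).\tag{14}$$

*Step 3: a lower bound on $\Gamma^++\Gamma^-$.* Call $(i,r)$ *lucky* if $\lambda_{i',r+1}G^r_{i'}\ge1/L$ for both $i'=i$ and $i'=i-1$. This fails with probability at most some $q=o(1)$, and it is independent of the first $r$ passes.

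By (5), $|\Delta^r_i|\le|W_{i,r+1}|+|W_{i-1,r+1}|$. Together with (13), this gives, w.o.p.,
$$\Gamma^++\Gamma^-\ge\frac1{4L^4}\sum_r\ \sum_{\substack{|i-c_r|\le\sqrt tL-1\\(i,r)\text{ lucky}}}|\Delta^r_i|\,\gamma_r(i).$$
Without the restriction to lucky pairs, the inner sum is $V_r-\mathrm{negl}$. Given $\Delta^r$, Markov's inequality shows that the lucky pairs carry at least half of it with probability at least $1-2q$. With probability at least $1-4q$, this happens for at least half of the values of $r$.

By (11) and the lower bound on $V_{s_0}$, it follows that $\Gamma^++\Gamma^-\ge c\,tL^{-4}V_{s_0}$ with probability $1-o(1)$. Comparing with (14) gives $\eta+\max_\pm|Y^\pm|\ge c\,t^{1/4}L^{-6}V_{s_0}$. Since $\eta\le V_{s_0}/t$, this proves (3). ∎

### A.3 Proof of Theorem 3.3

**Part (1), for $t^{3/2}\le d\le t^2$.** Fix $\varepsilon\in(0,1/4)$, and choose $\delta>0$ with $\varepsilon/(8\delta^2)>A+\kappa+3$. Let $s_0$ and $s_1$ be the first checkpoints after $\varepsilon t$ and $(1-\varepsilon)t$, and let $s_2$ be the last checkpoint. We work on the event of Theorem 3.1. Its complement contributes negligibly, because $T\le d$. Note that
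$$\frac{\pi^2\sigma^2t}{2w^2}=\frac L4,\qquad \rho+\ell=o(w),\qquad w=o(\sqrt t),\qquad t=o(d/w).$$

Call an index $k$ *thin* if the average of $|I^r_k|$ over the checkpoints strictly between $s_0$ and $s_1$ is at most $(1-2\varepsilon)w$. The intervals are disjoint, so at most $d/((1-2\varepsilon)w)$ indices are not thin. Since $\varepsilon$ is arbitrary, it suffices to show that the expected number of thin indices is $o(d/w)$.

*Thin swings fall below the noise floor.* Fix a checkpoint $s\ge s_1$ and a thin $k$. By Jensen's inequality, the exponential factor in (2) is at most
$$t^{-1/(4(1-2\varepsilon))+o(1)}\le t^{-1/4-\varepsilon/2+o(1)}.$$

Suppose that $|I^s_k|\le\sqrt t$ and $y\in I^s_k$. For $|z-y|\le2\sqrt t$,
$$g_{s-s_0}(z-j)\le\exp(CL^{2/3})\,g_{s-s_0}(y-j)+\mathrm{negl}.$$
The first term covers the case $|y-j-v(s-s_0)|\le\sqrt tL^{2/3}$, and otherwise the left side is negligible. Hence (2) gives
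$$\sum_{i\in I^s_k}|\Delta^s_i|\le t^{1/4-\varepsilon/3}\,V_{s_0}(y,s)+\mathrm{negl}.$$
So (3) fails at every $y$ for which both $y-\ell$ and $y+\ell$ lie in $I^s_k$.

*Most thin swings become much thinner.* By Theorem 3.2(2), the expected number of sites where (3) fails is $O(t)+o(d)=o(d)$. Each thin $k$ with $\delta w<|I^s_k|\le\sqrt t$ accounts for at least $\delta w/2$ such sites. At most $d/\sqrt t$ intervals are longer than $\sqrt t$. Thus the expected number of thin $k$ with $|I^s_k|>\delta w$ is $o(d/w)$, uniformly in $s$.

Average this bound over the checkpoints strictly between $s_1$ and $s_2$. In expectation, only $o(d/w)$ thin indices have $|I^s_k|>\delta w$ at half or more of these checkpoints.

*The remaining thin swings are rare.* For any other thin $k$, apply (2) between $s_1$ and $s_2$:
$$\sum_{i\in I^{s_2}_k}|\Delta^{s_2}_i|\le t^{\kappa+2-\varepsilon/(8\delta^2)+o(1)}+\mathrm{negl}\le t^{-A}.$$
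These intervals are nonempty and disjoint. By Theorem 3.2(1), their expected number is at most $C_0t+d/t=o(d/w)$.

**Part (1), for $d>t^2$.** Cut the increments into consecutive pieces with lengths between $t^{3/2}$ and $3t^{3/2}$. Run RIM on each piece alone, with the same weights, and call the resulting increments $\tilde\Delta^t$.

Let $y$ be at least $C_0t$ sites from the left end of its piece. Then
$$\Delta^t_y-\tilde\Delta^t_y=\sum_{j\text{ left of the piece}}\Delta^0_j\,Q_{0,t}(j,y).\tag{15}$$
By (7), this has expected modulus at most $t^\kappa\exp(-ct)$. By Theorem 3.2(1), the signs of $\Delta^t_y$ and $\tilde\Delta^t_y$ therefore agree with probability $1-O(1/t)$.

So the expected number of disagreements in a piece is $O(t)$. Each disagreement changes the number of sign changes by at most $2$, and each junction between pieces adds at most $1$. Since $t=o(t^{3/2}/w)$, the claim follows by summing the previous case over the pieces.

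**Part (2).** The increments of $\sin(\pi j/h)$ have modulus at most $\pi/h$. Of any two consecutive increments, one has modulus at least $2\sin^2(\pi/2h)\ge1/t$. Thus Assumption 1 holds.

By (7), replacing the input by the sinusoid on all of $\mathbb Z$ changes $x^t_y$ by at most $\exp(-ct)$ in $L^1$, for $C_0t\le y\le d$. For this input, $\mathbb Ex^t$ is a shifted sinusoid with half-period $h$ and amplitude
$$\Big(1+4\sigma^2\sin^2\frac{\pi}{2h}\Big)^{-t/2}=t^{-w^2/(4h^2)+o(1)}.$$
By Lemma A.3, the standard deviation of $x^t_y$ is at most $Ct^{1/4}/h=t^{-1/4+o(1)}$. This is smaller than the amplitude by a power of $t$.

Consider the $(1-o(1))d/h$ integers in $[C_0t,d]$ that are nearest to the extrema of $\mathbb Ex^t$. By Chebyshev's inequality, at each of them $x^t$ has the sign of its mean with probability $1-o(1)$. These signs alternate, so $\mathbb EZ(x^t)\ge(1-o(1))d/h$.

Finally, (4) follows from the two parts and $Z\le T+1$, by letting the limit of $h/w$ decrease to $1$. ∎

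### A.4 Proof of Corollary 3.4

Take $\kappa=3/\alpha$ and cut the series into pieces as above. By Markov's inequality, a piece violates Assumption 1 with probability $O(t^{-3/2})$. Such violations contribute $O(1)$ expected turning points per piece. On the other pieces, Theorems 3.2 and 3.3 apply conditionally on $x$.

It remains to control (15). By subadditivity of $u\mapsto u^\alpha$, Jensen's inequality and (7), its absolute moment of order $\alpha$ is at most
$$C\sum_{k\ge C_0t}p_t(k)^\alpha\le\exp(-ct).$$
The comparison of signs is therefore unchanged, and summing over the pieces proves the corollary. ∎
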